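# How Many Prices Does Homogeneous Data Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller holds $N$ homogeneous data points and posts one price curve to buyers with non-decreasing valuation curves. Chen, Huh and Kandasamy showed that one price step per buyer type is enough, and used this to discretize the space of price curves. We ask how many steps are needed to come within $\epsilon$ of the optimal revenue when there are many types.

For monotone valuations the answer is $\Theta(\min\{N,\epsilon^{-2}\})$, and the smoothness and diminishing-returns conditions of Chen et al. do not lower it. Concavity does. We compress any price curve to $\widetilde O(\epsilon^{-1}\log N)$ steps so that every concave buyer pays at most $\epsilon$ less than before. Lower bounds determine the worst-case number of steps under concavity up to a factor $O(\log(1/\epsilon))$. The same quantities determine, up to logarithmic factors, the exponent of the smallest discretization. If fractional quantities are allowed, $\widetilde O(\epsilon^{-1}\log N)$ offers keep a $1-\epsilon$ fraction of the revenue even for unbounded concave valuations, whereas monotone valuations need $\Omega(N)$.

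## 1 Introduction

Data is usually sold in a short list of packages. Its buyers are varied, since each combination of task and model has its own learning curve. A seller therefore needs to know how much revenue a short list gives up.

**Model.** We use the market of Chen, Huh and Kandasamy [1]. A buyer of type $i\in[m]$ values $n$ data points at $v_i(n)\in[0,1]$, where $v_i$ is non-decreasing. The seller posts a curve $p$, and each buyer purchases a quantity that maximizes value minus price.

The algorithms of [1] rest on the fact that some optimal curve has at most $m$ steps. They search a finite set of such curves, called a discretization, whose size is exponential in $m$. Two conditions on valuations, smoothness (**S**) and diminishing returns (**D**), reduce the base of this exponential but leave the exponent unchanged. For large $m$, the only remaining bound is the $O(\epsilon^{-2})$ steps obtained by rounding prices, which uses no property of data.

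This raises a question: *do diminishing returns make near-optimal price curves simpler?* The answer depends on how diminishing returns are formalized. Condition **D** bounds the marginal value of the $n$-th point by $O(1/n)$, and it does not help. Concavity (**C**) requires marginal values to decrease, and it removes a factor of almost $1/\epsilon$.

### 1.1 Summary of contributions

Throughout, $\epsilon\in(0,1/2]$ and
$$\kappa=\epsilon^{-1}\log_2(2+\epsilon N).$$

| Assumptions | Number of steps | Size of discretization | Reference |
|---|---|---|---|
| monotone | $O(\epsilon^{-2})$ | $N^{O(\epsilon^{-2}\log(1/\epsilon))}$ | Lemma 2.1; [2], as stated in [1] |
| **S** | $m$ | $\widetilde O((L/\epsilon^2)^m)$ | [1] |
| **D** | $m$ | $\widetilde O((J/\epsilon^3)^m\log^m N)$ | [1] |
| **S** and **D** | $\Omega(\min\{m,N,\epsilon^{-2}\})$ | $2^{\Omega(\min\{m,N,\epsilon^{-2}\})}$ | Theorem 4.1 |
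| **C** | $O(\kappa\log\kappa)$ | $2^{O(\kappa\log^2\kappa)}$ | Theorem 3.1, Corollary 3.3 |
| **C** | $\Omega(\min\{m,N,\epsilon^{-2},\kappa\})$ | $2^{\Omega(\min\{m,N,\epsilon^{-2},\kappa\})}$ | Theorem 4.1 |

*Table 1. Bounds for additive revenue loss $\epsilon$. Valuations are monotone in every row.*

**1. Short price curves under concavity.** In §3 we compress an arbitrary price curve to $O(\kappa\log\kappa)$ steps. The procedure sees neither the valuations nor their distribution, and its guarantee holds for each concave buyer separately. A randomized version gives a multiplicative guarantee with no bound on values.

*Key insights.* Shrinking every package and its price by the same factor pushes concave buyers toward later packages. This reduces the problem to buyers with a constant marginal value up to a cap. We round the curve inside short windows, and then extend each window's offers in $O(\log\kappa)$ directions, one for each scale of look-ahead. The extensions pay for the rounding errors without accumulating along the curve. The comparisons they do not pay for are few enough to preserve exactly.

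**2. Lower bounds.** In §4 we show that these bounds are nearly tight. The lower bounds on discretizations hold even if the discretization is designed for the given valuation curves. In particular, the exponential dependence on $m$ in [1] is unavoidable when $m\le\min\{N,\epsilon^{-2}\}$.

*Key insights.* One large buyer limits the total discount the seller can afford, so the discount is nearly constant on most stretches of the curve. On such a stretch, each small buyer needs her own step. Pairing her with a buyer who is tempted by that step forces the curve to encode one bit per pair.

### 1.2 Related work

**Pricing data and ordered items.** The closest works are [1] and the approximation scheme of Chawla, Rezvan, Teng and Tzamos [2] for ordered items. Hartline and Koltun [3] discretize prices for unordered items. None of these bounds exploits concavity. Chaudhury, Garg, Eklavya Sharma and Song [4] bound the number of kinks of optimal data prices by the number of buyers, for linear valuations with budgets.

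**Menu size.** For regular one-dimensional screening problems with single crossing, $k$ options lose $O(k^{-2})$ revenue [5, 6]. Concave curves can cross arbitrarily often, so those results do not apply. Menu size is also studied for lotteries over several goods [7, 8] and for the FedEx problem [9]. Our benchmark is the best deterministic price curve, as in [1].

**Borrowed tools.** Lemma 2.1 is the standard discounting argument, which [10] attributes to Nisan. Lemma A.5 uses the covering argument behind the Hardy–Littlewood maximal inequality. The count in Lemma A.1 is related to the order claim for terrain visibility [11]. Theorem 3.2 uses the classical decomposition of a distribution into two-point distributions with the same mean.

## 2 Problem setting, assumptions, and challenges

A valuation curve is a non-decreasing function $v:\{0,\dots,N\}\to[0,1]$ with $v(0)=0$. A price curve is a function $p:\{0,\dots,N\}\to[0,1]$ with $p(0)=0$. The buyer purchases the largest maximizer of $v-p$, and $r(v,p)$ denotes her payment.

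For a distribution $q$ over types, let $\mathrm{rev}(p)=\sum_i q_i\,r(v_i,p)$ and $\mathrm{OPT}=\sup_p\mathrm{rev}(p)$. A curve is *$\epsilon$-optimal* if $\mathrm{rev}(p)\ge\mathrm{OPT}-\epsilon$. An *$\epsilon$-discretization* is a set of curves that contains an $\epsilon$-optimal curve for every $q$.

**Steps and menus.** Replacing $p(n)$ by $\min_{n'\ge n}p(n')$ changes no purchase, so we take $p$ to be non-decreasing. Its *steps* are the maximal intervals on which it is constant. Only the right end of a step is ever purchased.

A *menu* is a finite set of offers $(x,y)$, with quantity $x$ and price $y$, that includes $(0,0)$. Among a buyer's utility-maximizing offers, the largest is also the most expensive. To bound her payment from below, it is therefore enough to exhibit one expensive maximizer. A menu of $k$ offers with integer quantities and non-negative prices defines the curve
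$$n\mapsto\min\bigl(1,\ \min\{y:(x,y)\text{ is an offer},\ x\ge n\}\bigr).$$
This curve has at most $k+1$ steps and lowers no payment.

**Assumptions.** The first two conditions are from [1].

- **S:** $v(n+1)-v(n)\le L/N$ for all $n\ge0$.
- **D:** $v(n+1)-v(n)\le J/n$ for all $n\ge1$.
- **C:** $v(n+1)-v(n)$ is non-increasing in $n\ge 0$.

Condition **C** implies **D** with $J=1$, since $v(n+1)-v(n)\le v(n)/n$.

**Lemma 2.1 (discounting).** *Fix a valuation $v$ and a menu with prices in $[0,1]$. Replace each offer $(x,y)$ by $(x',y')$, where $x'\le x$, $v(x')\ge v(x)-\epsilon^2$, and $y'$ is $(1-\epsilon)y$ rounded down to a multiple of $\epsilon^2$. Then the payment falls by at most $4\epsilon$.*

*Proof.* Suppose the buyer paid $y$ and had utility $u$. The image of her offer gives utility at least $u+\epsilon y-\epsilon^2$. The image of an offer priced $\tilde y$ gives at most $u+\epsilon\tilde y+\epsilon^2$. She therefore chooses an image with $\tilde y\ge y-2\epsilon$, and pays at least $\tilde y-\epsilon-\epsilon^2$. ∎

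Taking $x'=x$ shows that $O(\epsilon^{-2})$ steps always suffice. Deleting unsold offers shows that $O(\min\{m,N\})$ steps suffice.

**Challenges.** A buyer may be indifferent between her package and a much cheaper one. If rounding worsens her package, it must be discounted to keep her. The discounted package then tempts a buyer further up, who needs a larger discount, and so on. This accumulation is why Lemma 2.1 needs accuracy $\epsilon^2$. We must round at accuracy about $\epsilon$ and still prevent it.

## 3 Short price curves under concavity

Fix a non-decreasing curve $p$ and an integer $B\ge2$, and put $K=11B$. Write $z_+=\max\{z,0\}$.

**Windows.** Let $x_0=0$, $\ell_j=\max\{1,\lfloor x_j/K\rfloor\}$ and $x_{j+1}=x_j+\ell_j$. Window $j$ is $I_j=\{x_j,\dots,x_{j+1}-1\}$. We use windows $0,\dots,Z$, where $Z$ is the last index with $x_Z\le N$, and set $p(n)=p(N)$ for $n>N$. Then
$$\ell_j\le\ell_{j+1}\le2\ell_j,\qquad Z=O\bigl(K\log(2+N/K)\bigr).$$

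A buyer with constant marginal value $s$ gets utility
$$\psi_j(s)=\max_{x\in I_j}\,\bigl(sx-p(x)\bigr)$$
from window $j$. For $j<k$, the difference $\psi_k-\psi_j$ has slope at least $\min I_k-\max I_j\ge1$, and it is non-positive at $0$. It therefore has a unique zero $s_{jk}\ge0$. Moreover,
$$\psi_k(s)-\psi_j(s)\ \ge\ \ell_{k-1}(s-s_{jk})\qquad\text{if }k\ge j+2\text{ and }s\ge s_{jk}.\tag{1}$$

**Look-ahead slopes.** Let $h\ge2$ be the least integer with $2^{h-1}>Z$. The *scales* are $w=1,2,4,\dots,2^{h-1}$. Define
$$\sigma_{j,w}=\min\{s_{jk}:\ j+2\le k\le\min(j+w,Z)\},\qquad \rho_j=\lfloor \ell_j/(4h)\rfloor,$$
where an empty minimum is $+\infty$. A pair $i<j$ is *marked* if
$$s_{ij}\ge s_{kj}\ \text{ for all } i\le k<j,\qquad\text{and}\qquad s_{ij}<\sigma_{j,w},$$
where $w$ is the largest scale at most $j-i$. Every pair $(j-1,j)$ is marked.

The *anchors* of window $j$ are the following numbers, whenever they are defined and finite:

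- $\sigma_{j,w}$ and $\sigma_{j-1,w}$ for all scales $w$;
- $s_{j,j+1}$;
- $s_{ij}$ for all marked pairs $(i,j)$.

**Rounding.** The *knots* of window $j$ are its two endpoints, every $\max\{1,\rho_j\}$-th integer starting from $x_j$, and one maximizer of $\sigma x-p(x)$ over $I_j$ for each anchor $\sigma$. Let $\check p_j$ be the lower convex envelope of $p$ on $I_j$, viewed as a function on the real interval $[x_j,x_{j+1}-1]$.

A *rounding* is a convex piecewise linear function $\hat p_j$ on this interval with two properties. It agrees with $\check p_j$ at the knots. On each gap between consecutive knots, its slopes lie between the least and greatest slopes of $\check p_j$ on that gap. Define
$$\hat\psi_j(s)=\max_x\bigl(sx-\hat p_j(x)\bigr),\qquad E_j(s)=2\rho_j\sum_w(s-\sigma_{j,w})_+,\qquad F_j=\hat\psi_j+E_j .$$
The function $F_j$ is convex and piecewise linear. Each of its pieces $s\mapsto sx-y$ defines an offer $(x,y)$. Let $M_j$ be the set of these offers.

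**Shrinking.** Let $X$ be the set of quantities occurring in $\bigcup_jM_j$. Let $P(x)$ be the lowest price of such an offer with quantity at least $x$. A *shrinking* is a pair of functions $f,g$ on $X$ such that $f(0)=g(0)=0$, $f$ is non-decreasing, and
$$f(x)\le x-\lfloor x/B\rfloor,\qquad g(x)-g(a)\le\frac{P(x)-P(a)}{x-a}\bigl(f(x)-f(a)\bigr)\quad\text{for }a<x.\tag{2}$$
The basic example is $f(x)=(1-1/B)x$ and $g(x)=(1-1/B)P(x)$.

> **Algorithm 1: Compressing a price curve**
>
> **Given:** a non-decreasing curve $p$ and an integer $B$.
> 1. Compute the windows, anchors and knots.
> 2. Choose roundings $\hat p_j$ with at most two linear pieces per gap.
> 3. Form the offers $M_j$ from the pieces of $F_j$.
> 4. Choose a shrinking $(f,g)$ and output the menu $\{(f(x),g(x)):x\in X\}$.

Linear interpolation in step 2 and an integer shrinking in step 4 give the main result.

**Theorem 3.1.** *For every price curve $p$ there is a price curve $p'$ with $O(\kappa\log\kappa)$ steps such that*
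$$r(v,p')\ge r(v,p)-\epsilon$$
*for every valuation curve $v$ satisfying **C**.*

*Proof outline.* Suppose a buyer with marginal value $s$ likes window $j$ best among windows $i,\dots,j$. Lemma A.3 shows that she likes one of $M_j,M_{j+1},M_{j+2}$ at least as much as $M_i$. For a concave buyer, we apply this with $s$ equal to her average marginal value between window $i$ and her original purchase. Shrinking moves both competing offers to the left, where her marginal values are at least as large. The full proof is in Appendix A.

For the next result, values and prices may exceed $1$. We also allow a fractional quantity $n+\theta$, which delivers $n$ points and one more with probability $\theta$. Its value is given by linear interpolation.

**Theorem 3.2.** *For every non-negative price curve $p$ there is a random menu $M$, with $O(\kappa\log\kappa)$ offers of possibly fractional quantities, such that*
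$$\mathbb E[r(v,M)]\ge(1-\epsilon)\,r(v,p)$$
*for every non-decreasing concave $v$ with $v(0)=0$. Hence, for any distribution over such valuations, some menu of this size earns at least $(1-\epsilon)\,\mathrm{rev}(p)$.*

Without concavity, a standard equal-revenue example needs $\Omega(N)$ offers. Give weight $2^{-i}$ to the valuation $2^i\,\mathbf 1\{n\ge i\}$ for $i=1,\dots,N$. The prices $p(n)=2^n$ earn weighted revenue $N$. A single offer of price $y$ earns at most $y\sum_{i:2^i\ge y}2^{-i}\le2$.

**Corollary 3.3.** *Let $k=\min\{m,N,\epsilon^{-2},\kappa\log\kappa\}$. One set of $2^{O(k\log\kappa)}$ curves is an $\epsilon$-discretization for every market of $m$ types satisfying **C**. If **S** also holds, with $L\ge1$, then $\kappa$ may be replaced by $\epsilon^{-1}\log_2(2+L/\epsilon)$, both here and in Theorem 3.1.*

## 4 Lower bounds on steps and discretizations

**Theorem 4.1.** *Consider either of the following classes of valuations:*

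1. *those satisfying **S** and **D** with $L=J=4$, with $\mu=\min\{m,N,\epsilon^{-2}\}$;*
2. *those satisfying **C**, with $\mu=\min\{m,N,\epsilon^{-2},\kappa\}$.*

*If $\mu$ exceeds an absolute constant, there are at most $m$ types in the class with both of these properties:*

- *For some type distribution, every $\epsilon$-optimal curve has $\Omega(\mu)$ steps.*
- *Every $\epsilon$-discretization for these types contains $2^{\Omega(\mu)}$ curves.*

The proof is in Appendix B. For the first class, the number of steps matches §2 up to a constant. For the second, it matches §2 and Theorem 3.1 up to a factor $O(\log(1/\epsilon))$, because Theorem 3.1 is needed only when $\kappa\le\epsilon^{-2}$.

## 5 Conclusion and discussion

Bounds on the size of marginal values do not reduce the number of prices a data seller needs. Decreasing marginal values reduce it from $\epsilon^{-2}$ to about $\epsilon^{-1}$ per doubling of the quantity. Two questions remain open: whether the factor $\log\kappa$ in Theorem 3.1 is necessary, and whether Theorem 3.2 holds with integer quantities.

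**Computational complexity.** Algorithm 1 uses $\mathrm{poly}(N,1/\epsilon)$ arithmetic operations. It compresses a given curve, while finding an optimal curve for monotone valuations is strongly NP-hard [2]. The online algorithms of [1] scan a discretization with $\epsilon=O(T^{-1/2})$ in each of $T$ rounds. By Theorem 4.1, such a scan takes time $2^{\Omega(\min\{m,N,T\})}$ in the worst case, whichever discretization is used.

## A Omitted details from Section 3

Let $\hat y_j(s)$ be the value of $\hat p_j$ at the largest maximizer of $sx-\hat p_j(x)$. The slopes of $\hat p_j$ are non-negative, so
$$p(x_j)\le\hat y_j(s)\le p(x_{j+1}-1),$$
and $\hat y_j(s)$ is non-decreasing in both $j$ and $s$.

### A.1 Properties of the construction

**Lemma A.1.** *The sets $M_j$ have the following properties.*

1. *They contain $O(Zh)$ offers in total.*
2. *Every $(x,y)\in M_j$ has $x_j\le x\le x_j+2\ell_j$ and $y\ge p(x_j)$. If $p\le1$, then $y\le2$. The piece of $F_j$ immediately to the right of $s$ has $y\ge\hat y_j(s)$.*
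3. *For any shrinking, $f(x)\le x_j$ for all $(x,y)\in M_j$. If $x_j\ge K$, this bound also holds for the offers in $M_{j+1}$ and $M_{j+2}$.*

*Proof.* (1) Fix $i$ and a scale $w$. We claim that at most two indices $c\in[i+w,i+2w)$ form a marked pair $(i,c)$. Otherwise there are two such indices with $c+2\le c'\le c+w$. The marking conditions give
$$s_{ic}<\sigma_{c,w}\le s_{cc'}\le s_{ic'}.$$
At $s=s_{ic'}$ we then have $\psi_i(s)<\psi_c(s)\le\psi_{c'}(s)=\psi_i(s)$, a contradiction.

So there are $O(Zh)$ marked pairs, and hence $O(Zh)$ anchors. Each window has at most $8h+2$ other knots, because $\max\{1,\rho_j\}\ge\ell_j/(8h)$. The number of pieces of $F_j$ is at most $h$ plus twice the number of knots.

(2) Let $x'$ be the largest maximizer of $sx-\hat p_j(x)$, and let $W=\{w:\sigma_{j,w}\le s\}$. The piece immediately to the right of $s$ has
$$x=x'+2\rho_j|W|,\qquad y=\hat y_j(s)+2\rho_j\sum_{w\in W}\sigma_{j,w}.$$
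Every piece arises in this way. We have $2\rho_jh\le\ell_j/2$ and $\sigma_{j,w}\ge0$. If $p\le1$ and $k\ge j+2$, then $\psi_k-\psi_j$ is at least $-1$ at zero and has slope at least $\ell_j$. In that case every finite $\sigma_{j,w}$ is at most $1/\ell_j$. The stated bounds follow.

(3) If $x_j<K$, then $M_j=\{(x_j,p(x_j))\}$ and the claim is immediate. Otherwise, an offer in $M_j\cup M_{j+1}\cup M_{j+2}$ satisfies
$$x_j\le x\le x_j+\ell_j+2\ell_j+8\ell_j=x_j+11\ell_j.$$
Also $\lfloor x/B\rfloor\ge11\lfloor x_j/K\rfloor=11\ell_j$. Now apply (2) from §3. ∎

In particular, all output quantities lie in $[0,N]$.

**Lemma A.2.** *If $\sigma\le s$ is an anchor of window $j$, then $|\hat\psi_j(s)-\psi_j(s)|\le\rho_j(s-\sigma)$.*

*Proof.* If $\rho_j=0$, every integer of the window is a knot, so $\hat p_j=\check p_j$ and $\hat\psi_j=\psi_j$.

Suppose $\rho_j\ge1$. Let $G$ be the maximum of $sx-\check p_j(x)$ over the knots, and let $x_\sigma$ be the knot chosen for $\sigma$. The slopes of $\hat p_j$ are at most $\sigma$ to the left of $x_\sigma$, and at least $\sigma$ to its right. So $sx-\hat p_j(x)$ has a maximizer $x\ge x_\sigma$. Moving from $x$ to the last knot at or before it loses at most $\rho_j(s-\sigma)$. Thus
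$$G\le\hat\psi_j(s)\le G+\rho_j(s-\sigma).$$
The same bounds hold for $\psi_j(s)$, since $\check p_j$ is itself a rounding. ∎

### A.2 Buyers with constant marginal value

**Lemma A.3.** *Let $i<j$, and suppose $\psi_j(s)\ge\psi_k(s)$ for all $i\le k\le j$. Then $F_c(s)\ge F_i(s)$ for some window $c\in\{j,j+1,j+2\}$.*

*Proof.* For each scale $w$ with $\sigma_{i,w}$ finite, call the smallest $k$ attaining this minimum the *pointer* of $w$. Other scales contribute nothing to $E_i$.

**Step 1: choosing $c$.** Each range $(i+w/2,\,i+w]$ contains at most one pointer. Indeed, two indices in this range are eligible for exactly the same scales, and the same one of them is always preferred. Three consecutive integers that are at least $i+2$ meet at most two such ranges, so they are not all pointers.

Start with $c=j$. Increase $c$ by one as long as $c+1$ is a pointer and $\psi_{c+1}(s)>\psi_c(s)$. This stops with $c\le j+2$. At that point $\psi_c(s)\ge\psi_k(s)$ for all $i\le k\le c$, and
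$$\text{every pointer }k\text{ satisfies }\ \psi_k(s)\le\psi_c(s)\ \text{ or }\ k\ge c+2.\tag{3}$$

**Step 2: the case $c\ge i+2$.** Let $w_0$ be the largest scale at most $c-i$. Put
$$\Gamma=\psi_c(s)-\psi_i(s)\ge0,\qquad z=(s-\sigma_{c,w_0})_+.$$
By (1), $0\le s-s_{ic}\le\Gamma/\ell_{c-1}\le\Gamma/\ell_i$.

Consider a scale $w$ with pointer $k$. If $\psi_k(s)\le\psi_c(s)$, then (1) gives
$$(s-\sigma_{i,w})_+\le\Gamma/\ell_i.\tag{4}$$
Otherwise $k\ge c+2$ by (3), so $w>w_0$ and $s_{ck}\ge\sigma_{c,w}$. The function $\psi_k-\psi_i$ is the sum of the increasing functions $\psi_k-\psi_c$ and $\psi_c-\psi_i$. Hence $s_{ik}\ge\min\{s_{ic},s_{ck}\}$, and
$$(s-\sigma_{i,w})_+\le\Gamma/\ell_i+(s-s_{ck})_+.\tag{5}$$

Sum these bounds over $w$, using $\rho_i\le\rho_c$ and $2h\rho_i\le\ell_i/2$. The term of $E_c$ at scale $w_0$ is never needed, so
$$E_i(s)\le\Gamma/2+E_c(s)-2\rho_cz.\tag{6}$$

Next we bound the rounding error in window $i$. The number $2w_0$ is a scale and $i+2\le c<i+2w_0$. So the anchor $\sigma_{i,2w_0}$ is at most $s_{ic}\le s$. Its pointer is at most $i+2w_0\le c+w_0$. Whichever of (4) and (5) applies, we get $s-\sigma_{i,2w_0}\le\Gamma/\ell_i+z$. Since $h\ge2$, Lemma A.2 gives
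$$\hat\psi_i(s)\le\psi_i(s)+\Gamma/8+\rho_cz.\tag{7}$$

Now consider window $c$. If $\sigma_{c,w_0}\le s$, its rounding error is at most $\rho_cz$ by Lemma A.2. Otherwise, choose $i'\in[i,c)$ to maximize $s_{i'c}$. Then
$$s_{ic}\le s_{i'c}\le s<\sigma_{c,w_0}.$$
Because $\sigma_{c,w}$ is non-increasing in $w$, the pair $(i',c)$ is marked. So $s_{i'c}$ is an anchor, and the error is at most $\rho_c(s-s_{ic})\le\rho_c\Gamma/\ell_{c-1}\le\Gamma/4$. In both cases,
$$\hat\psi_c(s)\ge\psi_c(s)-\Gamma/4-\rho_cz.\tag{8}$$
Combining (6), (7) and (8) gives $F_c(s)-F_i(s)\ge\Gamma/8\ge0$.

**Step 3: the case $c=i+1$.** The function $\hat\psi_c-\hat\psi_i$ is increasing. It vanishes at $s_{ic}\le s$, which is an anchor of both windows. So $\hat\Gamma:=\hat\psi_c(s)-\hat\psi_i(s)\ge0$.

Take a scale $w$ with pointer $k$, and put $t=\min\{s,s_{ck}\}$. If $k=c+1$, then $t=s$ by (3). If $k\ge c+2$, then $s_{ck}\ge\sigma_{c,w}$. Either way, $s-t\le(s-\sigma_{c,w})_+$.

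Suppose $t>\sigma_{i,w}$. Since $t\le s_{ck}$, inequality (1) gives
$$\psi_c(t)-\psi_i(t)\ge\psi_k(t)-\psi_i(t)\ge\ell_c(t-\sigma_{i,w}).$$
The slope $\sigma_{i,w}$ is an anchor of both windows, so Lemma A.2 yields
$$\hat\Gamma\ge\hat\psi_c(t)-\hat\psi_i(t)\ge(\ell_c-2\rho_c)(t-\sigma_{i,w})\ge\tfrac12\ell_c(t-\sigma_{i,w}).$$

Whether or not $t>\sigma_{i,w}$, we conclude that
$$(s-\sigma_{i,w})_+\le2\hat\Gamma/\ell_c+(s-\sigma_{c,w})_+.$$
Summing over $w$ and using $4h\rho_i\le\ell_c$ gives $E_i(s)\le\hat\Gamma+E_c(s)$. This is the inequality $F_i(s)\le F_c(s)$. ∎

### A.3 Concave buyers

Let $v$ be non-decreasing and concave with $v(0)=0$, and suppose it purchases $b\in I_j$ under $p$. For $i\le j$, put
$$\theta_i=\frac{v(b)-v(x_i)}{b-x_i},$$
with $\theta_i=0$ if $x_i=b$. Concavity gives $\theta_i\ge\theta_j\ge0$. Together with the optimality of $b$, it also gives
$$p(b)-p(n)\le v(b)-v(n)\le\theta_i(b-n)\qquad\text{for integers }x_i\le n\le b.\tag{9}$$

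**Lemma A.4.** *For any roundings and any shrinking, the largest maximizer $a\in X$ of $v(f(a))-g(a)$ satisfies $P(a)\ge\hat y_j(\theta_j)$.*

*Proof.* Suppose some $x>a$ in $X$ had $P(x)=P(a)$. Then $f(x)\ge f(a)$, and $g(x)\le g(a)$ by (2), contrary to the choice of $a$. So $(a,P(a))$ is itself an offer, say in $M_i$. If $i>j$, then $P(a)\ge p(x_i)\ge\hat y_j(\theta_j)$ and we are done.

Let $i\le j$ and $s=\theta_i$. By (9), $\psi_j(s)\ge\psi_k(s)$ for all $i\le k\le j$. We choose a window $c\ge j$ with $F_c(s)\ge F_i(s)$ as follows.

- If $i=j$, take $c=j$.
- If $x_j<K$, take $c=j$; here $F_i=\psi_i$ and $F_j=\psi_j$.
- Otherwise, take $c$ from Lemma A.3.

Let $(x,y)\in M_c$ be the piece of $F_c$ immediately to the right of $s$. By Lemma A.1,
$$y\ge\hat y_c(s)\ge\hat y_j(\theta_j),\qquad f(x)\le x_j\le b,\qquad f(a)\le x_i.$$
Since $sx-y=F_c(s)\ge F_i(s)\ge sa-P(a)$, we have
$$y-P(a)\le s(x-a).\tag{10}$$

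Suppose $x>a$. Using $P(x)\le y$, inequalities (2) and (10) give $g(x)-g(a)\le s\,(f(x)-f(a))$. Each endpoint of $[f(a),f(x)]$ is at most the corresponding endpoint of $[x_i,b]$. By concavity, or by monotonicity if $s=0$,
$$v(f(x))-v(f(a))\ge s\,(f(x)-f(a)).$$
So $x$ is a larger maximizer, a contradiction. Hence $x\le a$, and (10) gives $P(a)\ge y\ge\hat y_j(\theta_j)$. ∎

### A.4 Proof of Theorem 3.1

**Lemma A.5.** *If $X$ consists of integers and $0\le P\le2$, there is a shrinking with $f$ integer-valued and $g\ge P-18/B$.*

*Proof.* Extend $P$ to all integers, as $0$ below zero and as a constant beyond $\max X$. The *slope* of an integer interval $(a,x]$ is $(P(x)-P(a))/(x-a)$. For $k\ge1$, let $V_k=P((k+1)B)-P((k-2)B)$. Then $\sum_kV_k\le6$.

We claim that each block $((k-1)B,kB]$ has an integer $t_k$ such that every interval of length less than $B$ containing $t_k$ has slope at most $2V_k/B$. If not, the block is covered by such intervals of larger slope. A minimal subcover covers each integer at most twice and lies within $((k-2)B,(k+1)B]$. Its increments of $P$ therefore sum to at most $2V_k$. But its total length is at least $B$, so they sum to more than $2V_k$. This proves the claim.

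Define
$$f(x)=x-\#\{k:t_k\le x\},\qquad D(x)=\sum_{k:\,t_k\le x}\frac{2V_k}{B},\qquad g(x)=\Bigl(1-\frac3B\Bigr)P(x)-D(x).$$
Then $f$ is non-decreasing, $f(0)=g(0)=0$, $f(x)\le x-\lfloor x/B\rfloor$, and $g\ge P-6/B-12/B$.

Let $(a,x]$ have slope $\lambda$ and contain $\nu$ of the points $t_k$. The remaining inequality in (2) is equivalent to
$$\lambda\nu\le3\lambda(x-a)/B+D(x)-D(a).$$
If $x-a\ge B$, this holds because $\nu\le(x-a)/B+2\le3(x-a)/B$. If $x-a<B$, each of the $\nu$ points contributes at least $\lambda$ to $D(x)-D(a)$. ∎

*Proof of Theorem 3.1.* Take $B=\lceil19/\epsilon\rceil$. Let each $\hat p_j$ interpolate linearly between the knots, so that all quantities in $X$ are integers. Use the shrinking of Lemma A.5. The menu has $O(Zh)=O(\kappa\log\kappa)$ offers.

Suppose $v$ purchases $b\in I_j$ under $p$. We may assume $p(b)>\epsilon$. Since $b-x_j\le b/K$, concavity gives
$$p(b)-p(x_j)\le v(b)-v(x_j)\le(b-x_j)\,v(b)/b\le1/K.$$
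By Lemmas A.4 and A.5, she has a utility-maximizing offer of price at least
$$p(x_j)-18/B\ \ge\ p(b)-\epsilon\ >\ 0.$$
This offer remains a maximizer when all negative prices are raised to zero. Convert the resulting menu to a curve as in §2. ∎

### A.5 Proof of Theorem 3.2

Take $B=\lceil1/\epsilon\rceil$, with the shrinking $f(x)=(1-1/B)x$ and $g=(1-1/B)P$.

On each gap between knots, consider the distribution of the slope of $\check p_j$ at a uniformly random point. The distributions on its finite support that have the same mean form a polytope. The vertices of this polytope have at most two atoms. Write the slope distribution as a mixture of vertices and draw one of them.

Give $\hat p_j$ the drawn slopes in increasing order, on lengths proportional to their probabilities. The mean slope is unchanged, so $\hat p_j$ agrees with $\check p_j$ at the knots and is a rounding. For every $s$,
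$$\hat y_j(s)=p(x_j)+\int\hat p_j'(x)\,\mathbf 1\{\hat p_j'(x)\le s\}\,dx .$$
This expression is linear in the slope distributions. So $\mathbb E[\hat y_j(s)]$ equals the same expression for $\check p_j$, which is the value of $p$ at the largest maximizer of $sx-p(x)$ in $I_j$.

Suppose $v$ purchases $b\in I_j$ under $p$. By (9), for $s=\theta_j$ that maximizer is at least $b$. Neither $j$ nor $\theta_j$ depends on the random choices. By Lemma A.4, the expected payment is at least
$$(1-1/B)\,\mathbb E[\hat y_j(\theta_j)]\ge(1-\epsilon)\,p(b).$$
Lemma A.1 bounds the number of offers. ∎

### A.6 Proof of Corollary 3.3

We allow a loss of $O(\epsilon)$ and rescale $\epsilon$ at the end. By Theorem 3.1 and §2, some menu with $O(k)$ offers loses $O(\epsilon)$.

Let $Q$ be the set of left endpoints of the windows formed with $\lceil\epsilon^{-2}\rceil$ in place of $K$. Then $|Q|=\kappa^{O(1)}$. Rounding a quantity down to $Q$ costs a concave buyer at most $\epsilon^2$. By Lemma 2.1, we may therefore take all quantities in $Q$ and all prices to be multiples of $\epsilon^2$. There are $\kappa^{O(k)}$ such menus.

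Now assume **S**, and put $u=\lfloor\epsilon^2N/L\rfloor$. If $u=0$, then $N<L/\epsilon^2$ already. Otherwise, use Lemma 2.1 to round all quantities down to multiples of $u$. The valuations $n\mapsto v(un)$ are concave and involve at most $2L/\epsilon^2$ units. Apply Theorem 3.1 and the preceding argument to this smaller market. ∎

## B Proof of Theorem 4.1

Let $H$ and $R$ be integers with
$$H\equiv5\pmod{10},\qquad H\ge200,\qquad12H\le R\le H^2,\qquad\epsilon H\le10^{-4}.\tag{11}$$
We measure money in units of $1/R$, so values lie in $[0,R]$ and the permitted loss is $\epsilon R$. Let $\mathcal T$ be the set of multiples of $20$ in $[4H,R-2H]$. Then $|\mathcal T|\ge R/40-1\ge R/50$.

A *ladder* consists of integers $0=n_0<\dots<n_R\le N$ and the following $2|\mathcal T|+1\le R$ valuation curves. The curve $v_0$ interpolates linearly between the points $(n_t,t)$ and is constant after $n_R$. For each $t\in\mathcal T$ there are two more curves:

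- **(a)** $\alpha_t\le v_0$, with equality on $[0,n_{t-2H}]$. Also $\alpha_t\le v_0-1/3$ on $[n_{t-2H+1},n_{t-1}]$, and $\alpha_t=t$ from $n_t$ on.
- **(b)** $\beta_t\le v_0$ outside $(n_{t-10},n_{t+10})$. Also $\beta_t\ge v_0+1$ on $[n_{t-1},n_{t+1}]$, and $\beta_t=t+2H$ from $n_{t+2H}$ on.

**Lemma B.1.** *For any ladder, some type distribution forces every $\epsilon$-optimal curve to have $\Omega(R)$ steps, and every $\epsilon$-discretization has size $2^{\Omega(R)}$.*

*Proof.* For $\xi\in\{\alpha,\beta\}^{\mathcal T}$, let $q_\xi$ give probability $1/2$ to $v_0$. For each $t\in\mathcal T$, it gives probability $1/(2|\mathcal T|)$ to $\alpha_t$ or $\beta_t$, as selected by $\xi_t$.

**Step 1: full surplus can be extracted.** Offer $(n_R,R)$, together with $(n_t,t)$ for each selected $\alpha_t$ and $(n_{t+2H},t+2H)$ for each selected $\beta_t$. Since $2H\equiv10\pmod{20}$, no offer lies in the exceptional interval of a selected $\beta_t$. So no selected type gets positive utility, and each pays her maximum value.

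Call a type's maximum value minus her payment her *shortfall*. It is at least her utility. A non-decreasing curve $p$ that is $\epsilon$-optimal for $q_\xi$ has expected shortfall at most $\epsilon R$. Fix such a curve.

**Step 2: the discount is usually flat.** Put
$$d(k)=\max_{0\le n\le n_k}\bigl(v_0(n)-p(n)\bigr).$$
This function is non-decreasing. It lies in $[0,2\epsilon R]$, because $v_0$ has probability $1/2$. Call $t\in\mathcal T$ *flat* if $d(t+2H)-d(t-2H)<1/3$.

These differences sum to at most $4H\cdot2\epsilon R$. So at most $24\epsilon HR\le0.12|\mathcal T|$ indices are not flat. The selected type has shortfall at least $H$ for at most $2\epsilon R|\mathcal T|/H\le0.0002|\mathcal T|$ indices. Thus at least $\frac78|\mathcal T|$ indices are *good*, meaning that they are flat and the selected type has shortfall below $H$.

**Step 3: purchases at a flat index.** Type $\alpha_t$ can obtain utility $d(t-2H)$. Quantities in $[n_{t-2H+1},n_{t-1}]$ give her at most $d(t+2H)-1/3$. Quantities from $n_{t+1}$ on give her at most $t-p(n_{t+1})\le d(t+2H)-1$. Both bounds are below $d(t-2H)$. So she either buys in $(n_{t-1},n_{t+1})$, or buys less than $n_{t-2H+1}$ and has shortfall at least $2H-1$.

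In the first case, the same purchase gives $\beta_t$ utility at least $d(t-2H)+1$. Quantities from $n_{t+10}$ on give $\beta_t$ at most $d(t+2H)$, which is smaller. So $\beta_t$ pays at most $t+10$ and has shortfall at least $2H-10$. Consequently, $\alpha_t$ and $\beta_t$ cannot both have shortfall below $H$.

**Step 4: counting.** Suppose $\xi$ selects every $\alpha_t$. The types at good indices buy in disjoint intervals, so $p$ has at least $\frac78|\mathcal T|$ steps.

For general $\xi$, define $\hat\xi(p)_t=\alpha$ if $\alpha_t$ has shortfall below $H$ under $p$, and $\hat\xi(p)_t=\beta$ otherwise. This string depends only on $p$. By Step 3, it agrees with $\xi$ at every good index. A Hamming ball of radius $|\mathcal T|/8$ contains at most $2^{0.55|\mathcal T|}$ strings. Serving all $\xi$ therefore takes at least $2^{0.45|\mathcal T|}$ curves. ∎

**Lemma B.2.** *If $R\le N$, there is a ladder satisfying **S** and **D** with $L=J=4$. If $H2^{R/H}\le N$, there is a ladder satisfying **C**.*

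*Proof.* For the first ladder, let $n_k=k\lfloor N/R\rfloor$ and set
$$\alpha_t(n_k)=\min\{k,t\}-\mathbf 1\{t-2H<k<t\},\qquad\beta_t(n_k)=\min\{k,t+2H\}+\mathbf 1\{|k-t|\le1\}.$$
Interpolate linearly, and keep the curves constant after $n_R$. They are non-decreasing and satisfy (a) and (b). In the original units, every marginal value is at most $2/(R\lfloor N/R\rfloor)\le4/N$.

For the second ladder, let $n_k=k$ for $k\le2H$, and $n_{k+H}=2n_k$ for $k\ge H$. Then $n_R\le H2^{R/H}$. The gaps $n_{k+1}-n_k$ are non-decreasing, so $v_0$ is concave. For $k\ge H$,
$$\frac{n_{k+1}}{2H}\le n_{k+1}-n_k\le\frac{n_k}{H}.\tag{12}$$

Let $\alpha_t$ follow $v_0$ up to $n_{t-2H}=n_t/4$, then follow the chord to $(n_t,t)$, and then stay constant. This curve is concave. The chord has slope $2H/(3n_{t-2H})=8H/(3n_t)$. By (12), it rises by at most $2/3$ over its first gap and by at least $4/3$ over its last. So $v_0-\alpha_t\ge1/3$ at $n_{t-2H+1}$ and at $n_{t-1}$. Concavity of $v_0$ gives the same bound in between, which proves (a).

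Let $\beta_t$ interpolate linearly between $(0,0)$, $(n_{t-1},t+2)$ and $(n_{t+2H},t+2H)$, and then stay constant. Its first slope is at least $4H/n_t$. Its second is positive and at most $2H/(3n_t)$. So $\beta_t$ is concave, and $\beta_t\ge t+2\ge v_0+1$ on $[n_{t-1},n_{t+1}]$. Using (12), $H\ge200$ and $t\ge4H$,
$$\beta_t(n_{t+10})\le t+2+\tfrac{22}{3}\bigl(1+\tfrac1H\bigr)^9\le t+10,$$
$$\beta_t(n_{t-10})\le(t+2)\bigl(1-\tfrac1{2H}\bigr)^9\le(t+2)\bigl(1-\tfrac4H\bigr)\le t-10.$$
The curve $\beta_t$ is linear on $[0,n_{t-10}]$ and on $[n_{t+10},n_{t+2H}]$, and it is at most $v_0$ at the ends of both intervals. Concavity of $v_0$ now gives (b). ∎

*Proof of Theorem 4.1.* Let $R=\lfloor10^{-9}\mu\rfloor$. Let $H$ be the largest integer congruent to $5$ modulo $10$ that is at most $\min\{R/12,\,10^{-4}/\epsilon\}$. For large $\mu$, we have $H\ge200$, and $H$ is at least half of this minimum. Since $R\le10^{-9}\epsilon^{-2}$, all of (11) holds. Also $R\le\min\{m,N\}$, so Lemmas B.1 and B.2 settle the first class.

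For the second class, it remains to check that $H2^{R/H}\le N$. If $H\ge R/24$, then $H2^{R/H}\le2^{24}R\le N$. Otherwise $H\ge10^{-4}/(2\epsilon)$, and so $\epsilon N\ge10^9\epsilon R\ge2$. Using $R\le10^{-9}\kappa$,
$$R/H\le2\cdot10^{-5}\log_2(2+\epsilon N)\le\log_2(\epsilon N).$$
Hence $H2^{R/H}\le H\epsilon N\le N$, and Lemmas B.1 and B.2 apply again. ∎
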